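# A converse to Wilks' theorem for joint and adaptive quasi-likelihood ratio tests of jump-diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a discretely observed ergodic jump-diffusion, the joint and the adaptive quasi-likelihood ratio statistics are known to have $\chi^2$ limits when the diffusion parameter and the drift–jump parameter are restricted separately. We ask which other hypotheses share this property. For the joint statistic we prove a converse to Wilks' theorem: a $\chi^2$ limit under all local null sequences forces the rescaled hypothesis to become a linear subspace. With one degree of freedom this holds for every closed hypothesis and every sampling step. For smooth hypotheses of any codimension it holds outside a discrete set of rational sampling exponents. The adaptive statistic is more fragile. Where the rank of the restriction with respect to the drift–jump parameter drops, it diverges under the null with probability at least $1/2$ whenever the joint test can be linearized. For rank deficiency one and non-critical exponents, we determine exactly when it has a $\chi^2$ limit. A simple modification makes it equivalent to the joint statistic for every hypothesis.

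## 1. Introduction

Let $X$ be a $d$-dimensional ergodic solution of
$$
dX_t=\mathsf b(X_{t-},\beta)\,dt+\mathsf a(X_{t-},\alpha)\,dW_t+\int \mathsf c(X_{t-},z,\beta)\,\mathsf p(dt,dz),\tag{1.1}
$$
where $W$ is a Brownian motion and $\mathsf p$ is a Poisson random measure whose finite intensity depends on $\beta$. The parameter $\theta=(\alpha,\beta)$ ranges over a compact convex set $\Theta=\Theta_\alpha\times\Theta_\beta\subset\mathbb R^p\times\mathbb R^q$. We observe $X_{ih_n}$, $0\le i\le n$, where $h_n\to0$ and $T_n=nh_n\to\infty$. The parameter $\alpha$ is estimated at rate $\sqrt n$, and $\beta$ at the slower rate $\sqrt{T_n}$. We test $H_0:\theta\in M$ for a closed set $M\subset\Theta$.

Threshold quasi-likelihoods for (1.1) were developed by Shimizu and Yoshida (2006) and Ogihara and Yoshida (2011). Their efficiency was proved by Ogihara and Uehara (2023). Nishikawa, Kawai and Uchida (2025), cited below as NKU, introduced an adaptive test, in which $\alpha$ is fitted first and $\beta$ second. They showed that it has the same $\chi^2$ limit as the joint test for separated hypotheses $g_1(\alpha)=0$, $g_2(\beta)=0$. Kitagawa and Uchida (2014), Nakakita and Uchida (2019) and Kawai and Uchida (2022) treat separated hypotheses for diffusions.

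Many hypotheses are not separated. A restriction on the total variance of the driving noise, for example, involves both $\alpha$ and $\beta$. This leads to our question: *for which sets $M$ do the two statistics have a $\chi^2$ limit?*

With a single rate, the limit of a likelihood ratio statistic is the squared distance from a Gaussian vector to a tangent cone (Chernoff, 1954; Drton, 2009). Estimators with several rates are studied by Radchenko (2008). Sufficient conditions for $\chi^2$ inference with several rates are given by Johansen (2006) for cointegration and by Antoine and Renault (2012) for minimum distance estimation. The rate condition of the latter would read $nh_n^2\to\infty$ here, whereas NKU require $nh_n^2\to0$. Andrews and Mikusheva (2016) and Bei and Navjeevan (2026) obtain valid critical values for curved hypotheses. Dufour, Renault and Zinde-Walsh (2017) show that Wald statistics can diverge under singular restrictions.

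These works give sufficient conditions, limit laws or bounds. Our aim is conditions that are also necessary. We obtain three results.

1. A $\chi^2$ law forces linearity (Theorems 3.1 and 3.2). In particular, a closed hypothesis on a normal mean has an exact $\chi^2_1$ likelihood ratio statistic only if it is a hyperplane. For cones of any dimension, two moments suffice.
2. A rescaled smooth hypothesis converges to a semialgebraic cone, unless $\lim\log n/\log T_n$ lies in a discrete set of rational numbers (Theorem 3.3). The joint statistic is asymptotically pivotal exactly when this cone is linear (Corollary 3.1).
3. The adaptive statistic needs more than linearity of the cone (Theorems 4.1 and 4.2). In the Lévy–Ornstein–Uhlenbeck model of NKU, with their parameter value and sampling rate, there is a cumulant hypothesis for which the joint test is valid while the adaptive test has asymptotic size at least $1/2$.

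Section 2 fixes notation and assumptions. Sections 3 and 4 treat the joint and the adaptive test. Section 5 gives examples, and Section 6 contains the proofs.

## 2. Notation and assumptions

Put $X_i=X_{ih_n}$, $\Delta_i=X_i-X_{i-1}$, $S_i(\alpha)=\mathsf a\mathsf a^\top(X_i,\alpha)$ and $\bar X_i(\beta)=\Delta_i-h_n\mathsf b(X_{i-1},\beta)$. Let $\Psi_\beta(y,x)$ be the intensity of jumps of size $y$ from $x$, and let $\varphi_n$ be the truncation function of NKU. For a threshold $\varpi$, set
$$
\bar l_n(\theta;\varpi)=-\frac12\sum_{i=1}^n\Big\{h_n^{-1}\bar X_i(\beta)^\top S_{i-1}^{-1}(\alpha)\bar X_i(\beta)+\log\det S_{i-1}(\alpha)\Big\}\mathbf 1_{\{|\Delta_i|\le\varpi\}},
$$
$$
\tilde l_n(\beta;\varpi)=\sum_{i=1}^n\Big\{\varphi_n(X_{i-1},\Delta_i)\log\Psi_\beta(\Delta_i,X_{i-1})\mathbf 1_{\{|\Delta_i|>\varpi\}}-h_n\int\varphi_n(X_{i-1},y)\Psi_\beta(y,X_{i-1})\,dy\Big\}.
$$
Take five thresholds $\varpi_j=K_jh_n^{\rho_j}$ with $K_j>0$ and $0<\rho_j<1/2$. The joint quasi-log likelihood is $l_n(\theta)=\bar l_n(\theta;\varpi_4)+\tilde l_n(\beta;\varpi_5)$. The first adaptive function $l_n^{(1)}(\alpha)$ is $\bar l_n(\theta;\varpi_1)$ with the drift deleted. The second is $l_n^{(2)}(\beta|\alpha)=\bar l_n(\theta;\varpi_3)+\tilde l_n(\beta;\varpi_2)$.

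Fix $\theta_0=(\alpha_0,\beta_0)\in M\cap\operatorname{Int}\Theta$. We use the following notation.

1. $N=p+q$, $D_n=\operatorname{diag}(\sqrt nE_p,\sqrt{T_n}E_q)$ with $E_p,E_q$ identity matrices, and $M_n=D_n(M-\theta_0)$.
2. $I=\operatorname{diag}(I_\alpha,I_\beta)$ is the positive definite information matrix. It defines the inner product $\langle u,v\rangle=u^\top Iv$, to which all norms, distances, gradients and orthogonal complements refer. Thus $Z\sim N(0,I^{-1})$ is standard Gaussian.
3. $Y_n=I^{-1}D_n^{-1}\partial_\theta l_n(\theta_0)$. Its blocks are $Y_{n,\alpha}$ and $Y_{n,\beta}$, and similarly for $Z$.
4. For a closed set $C$, $f_C(z)=d(z,C)^2$. A cone is a set invariant under positive dilations. It need not be convex.
5. $C_n\to C$ means that $d(\cdot,C_n)\to d(\cdot,C)$ pointwise, and hence locally uniformly. Then $C$ is both the set of limits and the set of cluster points of sequences $u_n\in C_n$. Closed sets containing $0$ always have a convergent subsequence (Rockafellar and Wets, 1998, Chapter 4). A *limit set* is the limit of a subsequence of $(M_n)$.
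6. A sequence of true values $\theta_n$ is *local* if $D_n(\theta_n-\theta_0)$ is bounded. It is *local null* if also $\theta_n\in M$.

Maximizers are chosen measurably. For a local sequence, consider the following conditions under $P_{\theta_n}$.

**[Q1]** Uniformly on $\Theta$, in probability,
$$n^{-1}l_n(\theta)\to U(\alpha),\qquad T_n^{-1}\{l_n(\alpha,\beta)-l_n(\alpha,\beta_0)\}\to V(\alpha,\beta).$$
Here $U$ and $V$ are continuous, and $\alpha_0$ and $\beta_0$ are the unique maximizers of $U$ and $V(\alpha_0,\cdot)$.

**[Q2]** $D_n^{-1}\partial_\theta^2l_nD_n^{-1}\to-I$ in probability, uniformly on shrinking neighbourhoods of $\theta_0$.

**[Q3]** $Y_n-D_n(\theta_n-\theta_0)\overset d\to Z$.

**[Q4]** The two limits in [Q1] also hold for $l_n^{(1)}$ and $l_n^{(2)}$, respectively. In the sense of [Q2],
$$n^{-1}\partial_\alpha^2l_n^{(1)}\to-I_\alpha,\qquad T_n^{-1}\partial_\beta^2l_n^{(2)}\to-I_\beta,\qquad (nT_n)^{-1/2}\partial_\alpha\partial_\beta l_n^{(2)}\to0.$$
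Moreover, $D_n^{-1}\big(\partial_\alpha l_n^{(1)}(\alpha_0),\partial_\beta l_n^{(2)}(\beta_0|\alpha_0)\big)=IY_n+o_P(1)$.

We write **[Q]** if [Q1]–[Q4] hold for $\theta_n=\theta_0$, and **[QL]** if they hold for every local sequence.

**Remark 2.1.** NKU establish [Q] under their regularity, sampling and threshold conditions, in the proofs of their Theorems 3.1–3.2, Corollaries 3.1–3.2 and Proposition 4.1. By Le Cam's first and third lemmas, [Q] implies [QL] whenever the model is locally asymptotically normal with central sequence $IY_n$. Proposition 5.1 verifies [QL] directly for the example of NKU. Sections 3 and 4 use no other property of the quasi-likelihoods.

## 3. Joint quasi-likelihood ratio test

### 3.1. A converse to Wilks' theorem

The joint statistic is $\Lambda_n=2\{\max_\Theta l_n-\max_Ml_n\}$. Chernoff's approximation takes the following form.

**Proposition 3.1.** Under [Q], $\Lambda_n=f_{M_n}(Y_n)+o_P(1)$. Under [QL], this holds for every local sequence.

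A statistic has the *Wilks property* with $j$ degrees of freedom if it converges in law to $\chi_j^2$ under every local null sequence. We call $M$ *asymptotically flat* of codimension $j$ if every limit set is a linear subspace of codimension $j$. The link between these notions is a Gaussian rigidity theorem.

**Theorem 3.1.** Let $C\subset\mathbb R^N$ be closed with $0\in C$, and let $\Pi$ be its almost everywhere unique nearest point map.

(i) We have
$$\operatorname{Var}f_C(Z)\le2\,Ef_C(Z)+2\,\|E\Pi(Z)\|^2,$$
with equality if and only if $C$ is a linear subspace.

(ii) Suppose that $C$ is a cone, that $u\mapsto Ef_C(u+Z)$ is constant on $C$, and that $\operatorname{Var}f_C(Z)=2Ef_C(Z)$. Then $C$ is a linear subspace.

(iii) If $f_C(u+Z)\sim\chi_1^2$ for every $u\in C$, then $C$ is a hyperplane.

**Theorem 3.2.** Assume [QL]. If $M$ is asymptotically flat of codimension $j$, then $\Lambda_n$ has the Wilks property with $j$ degrees of freedom. The converse holds in each of the following cases:

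(a) $j=1$;

(b) every limit set is a cone;

(c) every limit set is symmetric about the origin.

In case (c), the converse needs only [Q] and $\Lambda_n\overset d\to\chi_j^2$ under $\theta_0$.

**Remark 3.1.** Theorem 3.1(iii) cannot be seen at any finite order of a small-curvature expansion. Let $C$ be a sphere of radius $R$ in $\mathbb R^3$ and let $u\in C$. The distance from $u+Z$ to the centre has density
$$\frac{t}{R\sqrt{2\pi}}\big(e^{-(t-R)^2/2}-e^{-(t+R)^2/2}\big),\qquad t>0.$$
Hence $f_C(u+Z)$ is $\chi^2_1$ up to an error that is exponentially small in $R^2$. The analogous rigidity question for volumes of balls has non-flat solutions (Kowalski and Preiss, 1987).

**Remark 3.2.** Theorem 3.1(i) uses the known improvement of the Gaussian Poincaré inequality for functions with centred gradient (Cordero-Erausquin, Fradelizi and Maurey, 2004). For convex cones, variance bounds involving $\|E\Pi(Z)\|$ appear in Goldstein, Nourdin and Peccati (2017). The point here is that the $\chi^2$ laws give the equality case.

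### 3.2. The case of smooth restrictions

We now compute the limit sets under the following assumption.

**[S]** Near $\theta_0$, $M=\{G=0\}$, where $G$ is real analytic with values in $\mathbb R^r$ and $\partial_\theta G(\theta_0)$ has rank $r$.

With derivatives taken at $\theta_0$, put
$$
k=r-\operatorname{rank}\partial_\beta G,\qquad A=\{a:\partial_\alpha G\,a\in\operatorname{Im}\partial_\beta G\},\qquad B=\ker\partial_\beta G,\qquad L=A\times B.
$$
Then $\dim A^\perp=k$, the subspace $L$ has codimension $r$, and $\partial_\theta G$ is injective on $A^\perp\times B^\perp$. By the implicit function theorem, $M$ is locally the set of points
$$
\theta_0+\big(x+\psi(x,y),\ y+\phi(x,y)\big),\qquad (x,y)\in A\times B,\tag{3.1}
$$
where $\psi$ and $\phi$ are analytic with values in $A^\perp$ and $B^\perp$. The definitions of $A$ and $B$ show that $\partial_x\psi$, $\partial_y\psi$ and $\partial_y\phi$ vanish at the origin.

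Put $F(y)=\psi(0,y)$. Let $m\in\{2,3,\dots,\infty\}$ be its order of vanishing at $0$. If $m<\infty$, let $F_*$ be its homogeneous part of degree $m$. If $m=\infty$, then $F\equiv0$, and we regard the condition $n/T_n^m\to0$ as satisfied.

**Theorem 3.3.** Assume [S].

(i) $M_n\to L$ if and only if $n/T_n^m\to0$.

(ii) There is a set $\mathcal E$ of rational numbers, finite in every bounded interval, with the following property. If
$$\log n/\log T_n\to\nu\in[1,\infty)\setminus\mathcal E,\tag{3.2}$$
then $M_n$ converges to a semialgebraic set $C_\nu$. This set is invariant under $(a,b)\mapsto(ca,c'b)$ for all $c,c'>0$, and it is locally constant in $\nu$. We have $\min\mathcal E=m$ if $m<\infty$, and $\mathcal E=\emptyset$ otherwise.

We call the elements of $\mathcal E$ *critical exponents*.

**Corollary 3.1.** Assume [QL], [S] and (3.2). The following are equivalent:

(a) $\Lambda_n$ has one and the same limit law under all local null sequences;

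(b) $\Lambda_n$ has the Wilks property;

(c) $C_\nu$ is a linear subspace.

In that case the number of degrees of freedom is $\operatorname{codim}C_\nu$.

## 4. Adaptive quasi-likelihood ratio test

Let $\check\alpha_n$ maximize $l_n^{(1)}$, let $\check\beta_n$ maximize $l_n^{(2)}(\cdot|\check\alpha_n)$, and put $\check\theta_n=(\check\alpha_n,\check\beta_n)$. Let $\mathcal A$ be the projection of $M$ to $\Theta_\alpha$. The restricted adaptive estimator $\check\theta_n^*=(\check\alpha_n^*,\check\beta_n^*)$ is
$$
\check\alpha_n^*=\operatorname*{argmax}_{\alpha\in\mathcal A}l_n^{(1)}(\alpha),\qquad
\check\beta_n^*=\operatorname*{argmax}_{\beta:\,(\check\alpha_n^*,\beta)\in M}l_n^{(2)}(\beta|\check\alpha_n^*).
$$
The adaptive statistic is $\check\Lambda_n=2\{l_n(\check\theta_n)-l_n(\check\theta_n^*)\}$. For separated hypotheses, the only ones NKU consider, this is their statistic.

Under [S], we say that *the rank drops* at $\theta_0$ if $\operatorname{rank}\partial_\beta G$ is not constant on any neighbourhood of $\theta_0$ in $M$. At the point (3.1), this rank equals $r-k+\operatorname{rank}\partial_y\psi$. So the rank drops exactly when $\psi$ depends on $y$.

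**Theorem 4.1.** Assume [Q] and [S].

(i) Suppose that the rank does not drop and that, near $\alpha_0$, $\mathcal A$ coincides with $\{\alpha_0+x+\psi(x,0)\}$. Then $\check\Lambda_n=\Lambda_n+o_P(1)\overset d\to\chi_r^2$. Both conditions hold if $k=0$ or if the hypothesis is separated.

(ii) Suppose that the rank drops and $n/T_n^m\to0$. Then $\Lambda_n\overset d\to\chi_r^2$, but
$$\liminf_{n\to\infty}P_{\theta_0}(\check\Lambda_n>c)\ge\frac12\qquad\text{for every }c.$$

In part (ii), the first step can gain a bounded amount of quasi-likelihood by choosing a value of $\alpha$ that forces $\beta$ far from $\beta_0$ on the scale $T_n^{-1/2}$.

For the next result, put $C^\alpha=\{a:(a,0)\in C_\nu\}$ and $C^\beta=\{b:(0,b)\in C_\nu\}$. Theorem 3.3(ii) gives $C_\nu\subset C^\alpha\times C^\beta$.

**Theorem 4.2.** Assume [QL], [S] and (3.2).

(i) Suppose that $C_\nu\ne C^\alpha\times C^\beta$. Then there is $\eta>0$ such that, for every $c$, some local null sequence satisfies $\liminf_nP_{\theta_n}(\check\Lambda_n>c)\ge\eta$.

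(ii) Suppose that $k=1$ and the rank drops. Then $\check\Lambda_n$ has the Wilks property if and only if $\nu>m$ and $C_\nu$ is a linear subspace. In that case $\check\Lambda_n=\Lambda_n+o_P(1)$.

Note that $k\le1$ for every single restriction, and for every hypothesis satisfying [S] when $p=1$.

The discrepancy between the two tests can be removed without maximizing $l_n$.

**Proposition 4.1.** Assume [Q], and let $\hat I_n\to I$ in probability. Let $\tilde\theta_n^*$ minimize $(\theta-\check\theta_n)^\top D_n\hat I_nD_n(\theta-\check\theta_n)$ over $M$. Then, for every closed $M\ni\theta_0$,
$$2\{l_n(\check\theta_n)-l_n(\tilde\theta_n^*)\}=\Lambda_n+o_P(1).$$
Under [QL], this holds for every local sequence.

**Remark 4.1.** We do not know whether Theorem 3.1(iii) extends to $\chi_j^2$ with $j\ge2$. For such $j$, the converse is therefore not proved at critical exponents. For $k\ge2$, our necessary and our sufficient conditions for the adaptive test do not coincide.

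## 5. Examples

### 5.1. Polynomial restrictions

Assume [QL], and take coordinates with $\theta_0=0$ and $I$ the identity. The cones below are read off from (6.2).

For $\alpha=\beta^m$ with $p=q=1$ and $m\ge2$, we have $\mathcal E=\{m\}$ and the following table.

| | $\nu<m$ | $\nu>m$, $m$ odd | $\nu>m$, $m$ even |
|---|---|---|---|
| $C_\nu$ | $\{a=0\}$ | $\{b=0\}$ | $\{b=0,\ a\ge0\}$ |
| Wilks property of $\Lambda_n$ | yes | yes | no |
| Wilks property of $\check\Lambda_n$ | no | yes | no |

For $\alpha=\beta_1^2-\beta_2^4$, we have $\mathcal E=\{2,4\}$. The successive cones are $\{a=0\}$, $\{b_1=0,\ a\ge0\}$ and $\{b_1=0\}$. Both tests lack the Wilks property for $2<\nu<4$, and both have it for $\nu>4$.

For $\alpha=\beta_1^2\beta_2$ and $\nu>3$, the cone contains $(1,0,0)$ and $(0,0,-1)$ but not $(1,0,-1)$. Theorem 4.2(i) applies.

For $\alpha_1=\alpha_2\beta$, we have $m=\infty$ and the rank drops. Whatever the sampling rate, the joint test has the Wilks property and the adaptive test has asymptotic size at least $1/2$.

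### 5.2. The Lévy–Ornstein–Uhlenbeck model

Let $X$ be the stationary solution of $dX_t=-\kappa X_t\,dt+\alpha\,dW_t+dJ_t$. Here $J$ is compound Poisson with intensity $\lambda$ and $N(\mu,\sigma^2)$ jumps, and $\beta=(\kappa,\lambda,\mu,\sigma^2)$. Let $\Theta$ be a compact box on which $\alpha,\kappa,\lambda,\sigma^2>0$, and take $\varphi_n\equiv1$.

**Proposition 5.1.** Suppose that $n\varpi_j^6\to0$ for $j=1,4$, that $T_n\varpi_3^4\to0$, and that $T_n\varpi_j^2\to0$ for $j=2,5$. Then [QL] holds.

These threshold conditions follow from those of NKU. Consider the hypothesis that prescribes the jump intensity and the second and fourth cumulants of the driving noise:
$$
\lambda=\lambda_0,\qquad \alpha^2+\lambda(\mu^2+\sigma^2)=v_2,\qquad \lambda\{3(\mu^2+\sigma^2)^2-2\mu^4\}=v_4.
$$
At a null point with $\mu_0=0$, [S] holds with $r=3$ and $k=1$. The space $B$ is spanned by the $\kappa$ and $\mu$ axes. Solving for $\alpha$ gives
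$$F=-\frac{\lambda_0}{6\alpha_0\sigma_0^2}\,\mu^4+O(\mu^8).$$
Thus $m=4$ and $\mathcal E=\{4\}$.

The simulations of NKU use $\mu_0=0$ and $h_n=n^{-2/3}$, that is, $\nu=3$. At this rate $\Lambda_n\overset d\to\chi_3^2$, while the adaptive test rejects the true hypothesis with asymptotic probability at least $1/2$, whatever its fixed critical value. Proposition 4.1 restores the $\chi^2_3$ limit. For $\nu>4$ the cone is a half-plane, and neither statistic has the Wilks property.

## 6. Proofs

A statement involving $O_P$ or $o_P$ "on events $E_n$" is understood after multiplication by $\mathbf 1_{E_n}$.

### 6.1. Proofs for Section 3

#### 6.1.1. Preliminary results

**Lemma 6.1.** Assume [Q1]–[Q3]. Let $\tilde\theta_n$ be random, and put $\tilde u_n=D_n(\tilde\theta_n-\theta_0)$. On events where $l_n(\tilde\theta_n)\ge l_n(\theta_0)-O_P(1)$, we have $\tilde u_n=O_P(1)$. On events where $\tilde u_n=O_P(1)$,
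$$2\{l_n(\tilde\theta_n)-l_n(\theta_0)\}=\|Y_n\|^2-\|Y_n-\tilde u_n\|^2+o_P(1).$$

*Proof.* Replace $\tilde\theta_n$ by $\theta_0$ outside the events. For any consistent $\tilde\theta_n$, Taylor's formula and [Q2] give
$$2\{l_n(\tilde\theta_n)-l_n(\theta_0)\}=2\langle Y_n,\tilde u_n\rangle-(1+o_P(1))\|\tilde u_n\|^2.\tag{6.1}$$
This proves the second assertion.

For the first, [Q1] gives $\tilde\alpha_n\to\alpha_0$. Applying (6.1) to $(\tilde\alpha_n,\beta_0)$ yields $l_n(\tilde\alpha_n,\beta_0)\le l_n(\theta_0)+O_P(1)$. Hence $l_n(\tilde\theta_n)-l_n(\tilde\alpha_n,\beta_0)\ge-O_P(1)$. Divide by $T_n$ and use [Q1] to get $\tilde\beta_n\to\beta_0$. Now (6.1) gives $\tilde u_n=O_P(1)$. ∎

*Proof of Proposition 3.1.* By Lemma 6.1, the rescaled maximizer over $M$ is $O_P(1)$. So is a nearest point of $M_n$ to $Y_n$, because $0\in M_n$. Comparing the two gives
$$2\{\max_Ml_n-l_n(\theta_0)\}=\|Y_n\|^2-f_{M_n}(Y_n)+o_P(1).$$
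Subtract this from the same identity for $M=\Theta$. ∎

#### 6.1.2. Proof of Theorem 3.1

Write $f=f_C$.

**(i)** The function $f$ is locally Lipschitz, and $\nabla f(z)=2(z-\Pi(z))$ almost everywhere. Thus $\|\nabla f\|^2=4f\le4\|z\|^2$. Let $f=\sum_jf_j$ be the Hermite decomposition, and put $e_j=Ef_j(Z)^2$. Then
$$
\sum_{j\ge1}e_j=\operatorname{Var}f(Z),\qquad \sum_{j\ge1}je_j=E\|\nabla f(Z)\|^2=4Ef(Z),\qquad e_1=\|E\nabla f(Z)\|^2=4\|E\Pi(Z)\|^2.
$$
Therefore
$$\operatorname{Var}f(Z)=2Ef(Z)+2\|E\Pi(Z)\|^2-\frac12\sum_{j\ge3}(j-2)e_j.$$
Equality holds in (i) exactly when $f$ is a polynomial of degree at most two. Since $f\ge0$ and $f(0)=0$, it is then a positive semidefinite quadratic form, and its zero set $C$ is linear. Conversely, $f$ is quadratic when $C$ is linear.

**(ii)** The gradient of $u\mapsto Ef(u+Z)$ at $0$ is $-2E\Pi(Z)$. This function is constant on every ray of $C$, so $\langle E\Pi(Z),u\rangle=0$ for all $u\in C$. Since $E\Pi(Z)$ lies in the linear span of $C$, it vanishes. Thus equality holds in (i).

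**(iii)** For a closed set $S\ni0$ in a Euclidean space of dimension $N'$, define
$$\omega_S(z)=\sup_{x\in S}\{\langle x,z\rangle-\|x\|^2/2\}=\{\|z\|^2-f_S(z)\}/2.$$
This is a nonnegative convex function that vanishes at $0$. Put
$$\mathcal I(S)=(2\pi)^{-N'/2}\int e^{-\omega_S(z)}\,dz,$$
which is the standard Gaussian expectation of $e^{f_S/2}$. We use two facts.

* If $\mathcal I(S)=\infty$, then $S$ has a supporting hyperplane at $0$. Indeed, the closed convex set $\{\omega_S\le1\}$ is unbounded, since otherwise $\omega_S$ would grow at least linearly. It therefore contains a ray $\mathbb R_+e$, which forces $\langle x,e\rangle\le0$ on $S$.
* If $\|e\|=1$ and $\langle x,e\rangle\le\varepsilon$ on $S$, then $\mathcal I(S)\ge(2\pi)^{-1/2}\varepsilon^{-1}$. Indeed, $\omega_S(w+te)\le\|w\|^2/2+\varepsilon t$ for $w\perp e$ and $t\ge0$.

*Step 1: $C$ lies in at most two parallel hyperplanes.* Since $Ee^{\chi_1^2/2}=\infty$, the first fact gives a supporting hyperplane at every point of $C$. Let $H=e^\perp$ be one at $0$, with $\|e\|=1$ and $\langle x,e\rangle\le0$ on $C$. Put $C'=C\cap H$.

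For $w\in H$ we have $\omega_C(w+te)\downarrow\omega_{C'}(w)$ as $t\to\infty$. To see this, note that a maximizer $x_t$ satisfies $\|x_t\|\le2\|w\|$ and $t|\langle x_t,e\rangle|\le\|w\|^2/2$. Its cluster points therefore lie in $C'$.

For $0<s<1$, the $\chi^2_1$ law gives
$$
1=\sqrt{1-s}\,Ee^{sf(Z)/2}\ge(2\pi)^{-N/2}\int_H\int_0^\infty\exp\Big\{-\frac{t^2}2-\frac{(1-s)\|w\|^2}2-s\,\omega_C\Big(w+\frac{te}{\sqrt{1-s}}\Big)\Big\}\,dt\,dw.
$$
Let $s\uparrow1$. Fatou's lemma yields $\mathcal I(C')\le2$, where $\mathcal I$ is computed in $H$. The same argument gives $\mathcal I(C'-u)\le2$ for every $u\in C'$.

It follows that no nonzero linear functional on $H$ is bounded above on $C'$. Otherwise we could take $u$ nearly maximizing it and contradict the second fact. Hence every supporting hyperplane of $C$ is parallel to $H$. There are at most two of these, and they cover $C$.

*Step 2: $C$ is a hyperplane.* The intersection of $C$ with one of these hyperplanes has positive $(N-1)$-dimensional measure. Otherwise the intersections would be closed null sets, and $P(d(Z,C)\le\varepsilon)=o(\varepsilon)$, contrary to the $\chi_1^2$ law. After a translation, we may take this hyperplane to be $H$, and we again write $C'=C\cap H$.

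Write $Z=Z'+\zeta e$ with $Z'\in H$, and put $g(w)=Ee^{-f(w+\zeta e)}$ for $w\in H$. The analytic function $w\mapsto Eg(w+Z')$ equals $Ee^{-\zeta^2}$ on $C'$, and hence on all of $H$. Gaussian convolution is injective on bounded continuous functions, so $g\equiv Ee^{-\zeta^2}$. This is trivial when $N=1$.

For $w\in C'$ we have $f(w+te)\le t^2$, and the value of $g(w)$ forces equality for all $t$. Letting $t\to\pm\infty$ in $\|w+te-x\|^2\ge t^2$ shows that every $x\in C$ lies in $H$. Then $g(w)=e^{-f(w)}Ee^{-\zeta^2}$ for all $w\in H$. So $f=0$ on $H$, and $C=H$. ∎

#### 6.1.3. Proof of Theorem 3.2

Suppose that, along a subsequence, $M_n\to C$ and $D_n(\theta_n-\theta_0)\to u$ for a local null sequence. Then $u\in C$, and Proposition 3.1 gives $\Lambda_n\overset d\to f_C(u+Z)$ along that subsequence. Every subsequence has a further subsequence of this kind, so asymptotic flatness implies the Wilks property.

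Conversely, every point $u$ of every limit set $C$ arises in this way, on taking $\theta_n=\theta_0$ off the subsequence. The Wilks property thus gives $f_C(u+Z)\sim\chi_j^2$ for all $u\in C$. Cases (a) and (b) follow from Theorem 3.1(iii) and (ii). In case (c), symmetry gives $E\Pi(Z)=0$, and Theorem 3.1(i) applies using $u=0$ alone. In all cases the codimension is $Ef_C(Z)=j$. ∎

#### 6.1.4. Proofs of Theorem 3.3 and Corollary 3.1

Put $F_n(b)=\sqrt nF(b/\sqrt{T_n})$. Consider the point of $M_n$ with coordinates $(x,y)=(a/\sqrt n,b/\sqrt{T_n})$ in (3.1). Since $\partial_x\psi$ and $\partial_y\phi$ vanish at $0$ and $T_n/n\to0$, this point equals
$$(a+F_n(b),\,b)+o(1),\tag{6.2}$$
uniformly for bounded $(a,b)\in L$. Define
$$\Gamma(s,t)=\{(a+F(tb)/s,\ b):(a,b)\in L\},$$
with $tb$ restricted to a small closed ball. The sets $M_n$ and $\Gamma(n^{-1/2},T_n^{-1/2})$ contain $0$, so only their bounded parts affect distances from bounded points. Their bounded points have bounded projections $(a,b)$ on $L$. By (6.2), their distance functions differ by $o(1)$, locally uniformly.

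**(i)** If $n/T_n^m\to0$, then $F_n\to0$ locally uniformly, and $M_n\to L$. Otherwise $m<\infty$. Choose $b$ with $F_*(b)\ne0$, and put $b_n=(T_n^m/n)^{1/(2m)}b$. Then $F_n(b_n)\to F_*(b)$, and $b_n$ is bounded along a subsequence. This gives a cluster point outside $L$. The same choice shows that
$$n/T_n^m\to\infty\quad\Longrightarrow\quad(F_*(b),0)\text{ belongs to every limit set}.\tag{6.3}$$

**(ii)** Call $\nu$ *regular* if $\Gamma(t^\mu,t)$ converges to one fixed set $C_\nu$ as $t\to0$, uniformly for $\mu$ in a neighbourhood of $\nu$. Let $\mathcal E$ be the set of $\nu\ge1$ that are not regular. Under (3.2), $M_n\to C_\nu$, and $C_\nu$ is locally constant.

Every $\nu<m$ is regular, with limit $L$. The argument for (6.3) shows that a finite $m$ is not regular. The invariance of $C_\nu$ follows from
$$\operatorname{diag}(cE_p,c'E_q)\,\Gamma(t^\nu,t)=\Gamma(t^\nu/c,\ t/c'),$$
because $\log(t^\nu/c)/\log(t/c')\to\nu$.

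Fix an integer $K$. We show that $\mathcal E\cap[1,K]$ is finite and rational. For $\mu\le K+1/2$, replacing $F$ by its Taylor polynomial of degree $K$ changes $F(tb)/t^\mu$ by $o(1)$, locally uniformly in $b$. So we may assume that $F$ is a polynomial on all of $B$.

The function $g(s,t,z)=d(z,\Gamma(s,t))$ is continuous for $s,t>0$, is bounded by $\|z\|$, and is 1-Lipschitz in $z$. By the Tarski–Seidenberg theorem it is semialgebraic. Its graph therefore lies in the zero set of a nonzero polynomial (Bochnak, Coste and Roy, 1998, Chapter 2):
$$\sum_{(i,j)\in\mathcal J}s^it^jQ_{ij}\big(z,g(s,t,z)\big)=0,\qquad Q_{ij}\not\equiv0.\tag{6.4}$$
Outside a finite set of rational $\nu$, the numbers $i\nu+j$, $(i,j)\in\mathcal J$, are distinct. For such $\nu\le K$, one pair $(i_0,j_0)$ strictly minimizes $i\mu+j$ throughout a compact interval $J$ around $\nu$.

Fix $z$, and consider the cluster values of $g(t^\mu,t,z)$ as $t\to0$ with $\mu\in J$. They form an interval, because $(0,\varepsilon)\times J$ is connected for every $\varepsilon$. Dividing (6.4) by $s^{i_0}t^{j_0}$ shows that all of them are roots of $Q_{i_0j_0}(z,\cdot)$. For a dense set of $z$ this polynomial is nonzero, so there is only one cluster value. The Lipschitz bound extends the convergence to all $z$. Hence $\nu$ is regular.

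Finally, take a rational $\mu\in J$. Then $d(z,C_\nu)=\lim_{t\to0}g(t^\mu,t,z)$ is semialgebraic by Tarski–Seidenberg, and so is $C_\nu$. ∎

*Proof of Corollary 3.1.* Theorem 3.2(b) shows that (b) and (c) are equivalent, and (b) implies (a). Assume (a). Then the law of $f_{C_\nu}(u+Z)$ does not depend on $u\in C_\nu$. Being semialgebraic, $C_\nu$ is a smooth submanifold near one of its points $u$. As $t\to\infty$, the sets $C_\nu-tu=t(C_\nu-u)$ converge to the tangent space at $u$. The common law is therefore a $\chi^2$ law, which is (b). ∎

### 6.2. Proofs for Section 4

#### 6.2.1. Preliminary results

Put $\check u_n=(\check a_n,\check b_n)=D_n(\check\theta_n^*-\theta_0)$ and
$$A_n=\sqrt n(\mathcal A-\alpha_0),\qquad B_n(a)=\{b:(a,b)\in M_n\}.$$

**Lemma 6.2.** Assume [Q1]–[Q4].

(i) $D_n(\check\theta_n-\theta_0)=Y_n+o_P(1)$ and $\check\Lambda_n\ge\Lambda_n+o_P(1)$.

(ii) $\check a_n=O_P(1)$ and $\|Y_{n,\alpha}-\check a_n\|=d(Y_{n,\alpha},A_n)+o_P(1)$.

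(iii) For each $c$, on $\{\check\Lambda_n\le c\}$ we have $\check u_n=O_P(1)$ and $\check\Lambda_n=\|Y_n-\check u_n\|^2+o_P(1)$.

(iv) On events where $d(0,B_n(\check a_n))=O_P(1)$,
$$\check\Lambda_n=f_{A_n}(Y_{n,\alpha})+f_{B_n(\check a_n)}(Y_{n,\beta})+o_P(1).$$

*Proof.* The proof of Proposition 3.1, applied to $l_n^{(1)}$, gives (ii). With $\Theta_\alpha$ in place of $\mathcal A$, it gives $\sqrt n(\check\alpha_n-\alpha_0)=Y_{n,\alpha}+o_P(1)$.

By (ii) and the mixed derivative in [Q4],
$$T_n^{-1/2}\partial_\beta l_n^{(2)}(\beta_0|\check\alpha_n^*)=I_\beta Y_{n,\beta}+o_P(1).$$
So $l_n^{(2)}(\cdot|\check\alpha_n^*)$ has an expansion of the form (6.1). Work on the events in (iv). Comparison with a point of $B_n(\check a_n)$ nearest to $0$ gives
$$l_n^{(2)}(\check\beta_n^*|\check\alpha_n^*)\ge l_n^{(2)}(\beta_0|\check\alpha_n^*)-O_P(1).$$
The uniform limit $V$ then gives consistency of $\check\beta_n^*$, and the expansion gives $\check b_n=O_P(1)$. Comparison with a point nearest to $Y_{n,\beta}$ yields
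$$\|Y_{n,\beta}-\check b_n\|^2=f_{B_n(\check a_n)}(Y_{n,\beta})+o_P(1).$$

For $M=\Theta$, this proves the first part of (i). Lemma 6.1 then gives $l_n(\check\theta_n)=\max_\Theta l_n+o_P(1)=l_n(\theta_0)+O_P(1)$. The rest of (i) follows because $\check\theta_n^*\in M$. Parts (iii) and (iv) follow from Lemma 6.1. ∎

#### 6.2.2. Proof of Theorem 4.1

**(i)** Here $F\equiv0$, so $M_n\to L$. Also $A_n\to A$. With probability tending to one, $\check\alpha_n^*=\alpha_0+x_n+\psi(x_n,0)$ with $x_n=O_P(n^{-1/2})$. Near $\beta_0$, the fibre of $M$ over this point is $\{\beta_0+y+\phi(x_n,y)\}$. Hence $d(\cdot,B_n(\check a_n))\to d(\cdot,B)$ locally uniformly in probability. Lemma 6.2(iv) and Proposition 3.1 show that both statistics equal $f_L(Y_n)+o_P(1)$.

**(ii)** Theorem 3.3(i) gives $M_n\to L$, so $\Lambda_n\overset d\to\chi_r^2$. Decompose $Y_{n,\alpha}=Y_n'+Y_n''$ and $Z_\alpha=Z'+Z''$ along $A\oplus A^\perp$. We work on $E_n=\{\check\Lambda_n\le c\}$.

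By Lemma 6.2(iii), $\check\theta_n^*$ has coordinates $(x_n,y_n)$ in (3.1) with $\sqrt nx_n=O_P(1)$ and $y_n=o_P(1)$. Since $M_n\to L$, we have $\sqrt n\psi(x_n,y_n)=o_P(1)$. Also $\limsup_nd(\cdot,A_n)\le d(\cdot,A)$. Lemma 6.2(ii) therefore gives
$$\check a_n=\sqrt nx_n+o_P(1)=Y_n'+o_P(1).$$

For small $y$, the point $\alpha'=\alpha_0+x_n+\psi(x_n,y)$ belongs to $\mathcal A$. Put
$$v_n=\sqrt n(\alpha'-\check\alpha_n^*)=\sqrt n\{\psi(x_n,y)-\psi(x_n,y_n)\}.$$
If $v_n=O_P(1)$, integrating the score along the segment from $\check\alpha_n^*$ to $\alpha'$ and using [Q4] gives
$$0\ge l_n^{(1)}(\alpha')-l_n^{(1)}(\check\alpha_n^*)=\langle Y_n''-v_n/2+o_P(1),\,v_n\rangle.\tag{6.5}$$
We choose $y$ in two ways.

*Case $m<\infty$.* Take $b$ with $F_*(b)\ne0$, and $y=(\tau/\sqrt n)^{1/m}b$ with $\tau>0$. Then $v_n=w+o_P(1)$, where $w=\tau F_*(b)$.

*Case $m=\infty$.* Since $F\equiv0$ and the rank drops,
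$$\psi(x,y)-\psi(x,0)=\psi_j(x,y)+O(\|x\|^{j+1})$$
for some $j\ge1$. Here $\psi_j\not\equiv0$ is a homogeneous polynomial of degree $j$ in $x$, is analytic in $y$, and vanishes at $y=0$. There are arbitrarily small fixed $y$ with $\psi_j(\cdot,y)\not\equiv0$. For such $y$,
$$v_n=n^{(1-j)/2}\{w(Y_n')+o_P(1)\},\qquad w(\cdot)=\psi_j(\cdot,y).$$

Regard $w$ as a constant function in the first case. In both cases (6.5) implies
$$\langle Y_n'',w(Y_n')\rangle\le\|w(Y_n')\|^2/2+o_P(1)\qquad\text{on }E_n.$$
The vector $w(Z')\in A^\perp$ is almost surely nonzero and is independent of $Z''$. With $\Phi$ the standard normal distribution function, the portmanteau theorem gives
$$\limsup_nP(E_n)\le E\,\Phi\big(\|w(Z')\|/2\big).$$
The right side tends to $1/2$ as $\tau\to0$ in the first case, and as $y\to0$ in the second. ∎

#### 6.2.3. Proof of Theorem 4.2

Write $C=C_\nu$.

**(i)** Take $(a,b)\in(C^\alpha\times C^\beta)\setminus C$. Since $C$ is closed and invariant under dilations of the second block, there is $\varepsilon>0$ such that
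$$R_t=\{(a',b'):\|a'-a\|\le3\varepsilon,\ \|b'-tb\|\le t\varepsilon\}$$
is disjoint from $C$ for every $t>0$. For fixed $t$, the compact set $R_t$ is then disjoint from $M_n$ for large $n$.

Given $c>0$, fix $t>(1+\sqrt c)/\varepsilon$. Take a local null sequence with $D_n(\theta_n-\theta_0)\to(0,tb)\in C$. The event
$$\{\|Y_{n,\alpha}-a\|<\varepsilon,\ \|Y_{n,\beta}-tb\|<1\}$$
has a limiting probability $\eta>0$ that does not depend on $t$. Since $d(a,A_n)\to0$, Lemma 6.2(ii) gives $\|\check a_n-a\|\le2\varepsilon+o_P(1)$ on this event. If also $\check\Lambda_n\le c$, Lemma 6.2(iii) gives $\|\check b_n-tb\|\le1+\sqrt c+o_P(1)$. Up to probability $o(1)$, the two events together would put $\check u_n$ in $R_t\cap M_n=\emptyset$. This proves (i).

**(ii)** If $\nu<m$, the Wilks property fails by Theorem 4.1(ii). So let $\nu>m$.

The set $C$ is invariant under translations by $A\times\{0\}$, and $\dim A^\perp=1$. By (6.3), $C^\alpha$ is either $\mathbb R^p$ or a half-space $A+\mathbb R_+v$, where $v$ is a unit vector spanning $A^\perp$. Each side of the claimed equivalence implies $C=C^\alpha\times C^\beta$: the Wilks property by (i), and linearity directly. We may therefore assume this product form.

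We claim that
$$a_n\to a\in\operatorname{Int}C^\alpha\quad\Longrightarrow\quad B_n(a_n)\to C^\beta.\tag{6.6}$$
All cluster points of the fibres lie in $C^\beta$. Conversely, let $b\in C^\beta\subset B$. Write $a_n=a_n'+a_n''$ and $a=a'+a''$ along $A\oplus A^\perp$. For small $\varepsilon$, both points $(a\pm\varepsilon v,b)$ lie in $C$. By (6.2), there are $b_n^\pm\to b$ in $B$ with $F_n(b_n^\pm)\to a''\pm\varepsilon v$. The continuous function
$$\xi\mapsto\sqrt n\,\psi(a_n'/\sqrt n,\ \xi/\sqrt{T_n})=F_n(\xi)+o(1)$$
takes values in the line $A^\perp$. By the intermediate value theorem it equals $a_n''$ at some $\xi_n$ on the segment $[b_n^-,b_n^+]$. The corresponding point of $B_n(a_n)$ is $\xi_n+o(1)\to b$. This proves (6.6).

Now let $\mathcal K\subset\operatorname{Int}C^\alpha$ be compact. By (6.6) and Lemma 6.2(ii) and (iv), under every local sequence,
$$\check\Lambda_n=f_{C^\beta}(Y_{n,\beta})+o_P(1)=\Lambda_n+o_P(1)\qquad\text{on }\{Y_{n,\alpha}\in\mathcal K\}.\tag{6.7}$$

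If $C^\alpha=\mathbb R^p$, then (6.7) gives $\check\Lambda_n=\Lambda_n+o_P(1)$, and Corollary 3.1 completes the proof.

If $C^\alpha$ is a half-space, then $C$ is not linear, and we must exclude the Wilks property. Suppose that it holds with $j$ degrees of freedom. Apply (6.7) to local null sequences with rescaled limit $(tv,0)$, and let $t\to\infty$. This gives $f_{C^\beta}(Z_\beta)\sim\chi_j^2$. Under $\theta_0$, Lemma 6.2(i) shows that $\chi_j^2$ stochastically dominates $f_{C^\alpha}(Z_\alpha)+f_{C^\beta}(Z_\beta)$. The latter has mean $j+1/2$, a contradiction. ∎

#### 6.2.4. Proof of Proposition 4.1

Comparison with $\theta_0$ and Lemma 6.2(i) show that $\tilde u_n=D_n(\tilde\theta_n^*-\theta_0)$ is $O_P(1)$. On bounded sets the rescaled objective is $\|Y_n-u\|^2+o_P(1)$, uniformly in $u$. Hence $\|Y_n-\tilde u_n\|^2=f_{M_n}(Y_n)+o_P(1)$. Lemma 6.1 and Proposition 3.1 give the result. ∎

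### 6.3. Proof of Proposition 5.1

Work under a local sequence. Write $h=h_n$ and $T=T_n$, and omit the index of the true parameters. The threshold conditions imply $nh^2\to0$. All moments of $X_0$ are bounded uniformly in $n$.

Let $N_i$ be the number of jumps in the $i$th interval, and put
$$
e_i=\Delta_i+\kappa hX_{i-1}=\alpha\Delta_iW+\Delta_iJ+R_i,\qquad R_i=-\kappa\int_{(i-1)h}^{ih}(X_s-X_{i-1})\,ds.
$$
Given $N_i=0$, every $L^\ell$ norm of $R_i$ is $O(h^{3/2})$. Given $N_i=0$ or $N_i=1$, every $L^\ell$ norm of $\Delta_i-\Delta_iJ$ is $O(h^{1/2})$.

Let $\varpi$ be one of the thresholds, and put $\mathbf 1_i=\mathbf 1_{\{|\Delta_i|\le\varpi\}}$. Since $nh^2\to0$ and $\rho_j<1/2$, with probability tending to one we have $N_i\le1$ and $|\Delta_i-\Delta_iJ|\le\varpi$ for all $i$. On that event, $\mathbf 1_i$ differs from $\mathbf 1_{\{N_i=0\}}$ only on intervals with a single jump of size at most $2\varpi$. Such an interval has conditional probability $O(h\varpi)$ given the past. Moreover, $|e_i|\le\varpi+\kappa h|X_{i-1}|$ when $\mathbf 1_i=1$. Bounding the errors in $L^1$ gives
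$$
\begin{aligned}
\sum_i(e_i^2/h-\alpha^2)\mathbf 1_i&=\alpha^2\sum_i\{(\Delta_iW)^2/h-1\}+O_P(n\varpi^3+nh),\\
\sum_iX_{i-1}e_i\mathbf 1_i&=\alpha\sum_iX_{i-1}\Delta_iW+O_P(T\varpi^2+T\sqrt h),\\
\sum_i\Delta_i^j(1-\mathbf 1_i)&=\int_0^T\!\!\int z^j\,\mathsf p(dt,dz)+O_P(T\varpi),\qquad j=0,1,2.
\end{aligned}\tag{6.8}
$$
The first error is $o_P(\sqrt n)$ for $\varpi_1,\varpi_4$. The second is $o_P(\sqrt T)$ for $\varpi_1,\varpi_3,\varpi_4$. The third is $o_P(\sqrt T)$ for $\varpi_2,\varpi_5$.

The function $E[X_t^2|X_0]-EX_0^2$ is a quadratic polynomial in $X_0$ with coefficients $O(e^{-\kappa t})$. Hence $n^{-1}\sum_iX_{i-1}^2$ has variance $O(1/T)$, and
$$n^{-1}\sum_iX_{i-1}^j\mathbf 1_i\to E_{\theta_0}X_0^j\quad\text{in probability},\qquad j=0,2.\tag{6.9}$$

At a trial value $(\alpha',\kappa')$,
$$
\bar l_n=-\frac1{2\alpha'^2}\sum_i\big\{e_i^2/h+2(\kappa'-\kappa)X_{i-1}e_i+(\kappa'-\kappa)^2hX_{i-1}^2\big\}\mathbf 1_i-\log\alpha'\sum_i\mathbf 1_i .
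$$
Likewise, $\tilde l_n$ is a linear combination of $T$ and the three jump sums in (6.8), with coefficients smooth in the trial value. Substituting (6.8) and (6.9) proves [Q1] and [Q2]. Writing $\Psi_\beta$ for $\lambda$ times the normal density, the limits are
$$U(\alpha')=-\frac{\alpha_0^2}{2\alpha'^2}-\log\alpha',$$
$$V(\alpha',\beta')=-\frac{(\kappa'-\kappa_0)^2E_{\theta_0}X_0^2}{2\alpha'^2}+\int\Big(\Psi_{\beta_0}\log\frac{\Psi_{\beta'}}{\Psi_{\beta_0}}-\Psi_{\beta'}+\Psi_{\beta_0}\Big)dz,$$
$$I=\operatorname{diag}\Big(\frac2{\alpha_0^2},\ \frac{E_{\theta_0}X_0^2}{\alpha_0^2},\ \frac1{\lambda_0},\ \frac{\lambda_0}{\sigma_0^2},\ \frac{\lambda_0}{2\sigma_0^4}\Big).$$

Up to $o_P(1)$, the normalized score $D_n^{-1}\partial_\theta l_n(\theta_n)$ is
$$
\Big(\frac1{\alpha\sqrt n}\sum_i\{(\Delta_iW)^2/h-1\},\ -\frac1{\alpha\sqrt T}\sum_iX_{i-1}\Delta_iW,\ \frac1{\sqrt T}\int_0^T\!\!\int\partial_{(\lambda,\mu,\sigma^2)}\log\Psi_\beta(z)\,\tilde{\mathsf p}(dt,dz)\Big),
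$$
where $\tilde{\mathsf p}$ is the compensated measure. This is the sum of a martingale difference array. Its conditional covariance tends to $I$, and its fourth moments sum to $O(1/T)$. It therefore converges in law to $N(0,I)$. Expanding the score from $\theta_n$ to $\theta_0$ by [Q2] gives [Q3].

The leading terms in (6.8) do not depend on the thresholds, so the same computation applies to $l_n^{(2)}$. Finally, $l_n^{(1)}$ corresponds to $\kappa'=0$. This changes the normalized $\alpha$-score by $O_P(T/\sqrt n)=o_P(1)$, and the normalized function and Hessian by $O_P(h)$. This proves [Q4]. ∎
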